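# Comparing Entropy Power Deficits of Linear Forms in I.I.D. Vectors, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Converse theorems for Gaussian networks apply entropy power inequalities to long blocks, and a good code has to meet them only up to a term that is small relative to the block length. This work determines when such a near equality in one inequality forces near equality in another. The setting is that of i.i.d. random vectors with finite second moment and finite entropy. For a real matrix $A$ of full row rank, let $\delta_A$ be the deficit in the Zamir–Feder inequality for the linear forms given by $A$. Suppose that the row space of $A$ is not a coordinate subspace. We show that $\delta_B\le C\delta_A$ holds, with $C$ independent of the dimension and of the distribution, if and only if the row space of $B$ is defined over the field of definition of the row space of $A$. In particular, the deficit in Shannon's inequality for two copies controls the deficit of every rational matrix, and of no other row space. The method also gives the sharp lower bound on the redundancy of $L$ additive test channels with i.i.d. noises. It further gives a form of Ruzsa's triangle inequality that is exact for white Gaussians, valid when the two outer vectors have the same law or the dimension is one.

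**Index Terms.** Entropy power inequality, stability, additive test channel, multiple description coding, sumset inequalities.

## I. Introduction

The entropy power inequality (EPI) is the main converse tool in Gaussian multiterminal source coding. Ozarow [1] used it to solve the two-description problem. Wang and Viswanath [2] and Chen [3] extended his argument to $L$ descriptions with individual and central receivers. For vector sources, Zhang, Kleijn and Østergaard [4] bounded the rate region by a chain of three-term extremal inequalities. They derived these from the commuting case of the vector form of Costa's EPI [5]–[7], and then found conditions under which a Gaussian test channel meets all of them with equality.

A code is not a Gaussian test channel. It operates on blocks of large dimension $d$, and it needs equality only up to $o(d)$. This raises a question that the exact equality cases do not answer: if a block nearly meets one EPI, which others must it nearly meet?

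One might try to show that such a block is close to a Gaussian. Stability results of this kind are known under spectral-gap or log-concavity assumptions [9], [10], and in $L^1$ without moment assumptions [12]. Stability in the quadratic Wasserstein distance fails in general [11]. When the deficit is $o(d)$ but not small, Gaussian approximation cannot settle the question. A block may be nearly tight for $X_1+X_2$ and far from tight for $X_1+\sqrt2X_2$.

Entropic sumset inequalities [13]–[15] do compare different linear forms, uniformly in $d$. They are not exact for Gaussians, however, so they lose a term proportional to $d$. For example, let $\delta_+$ and $\delta_-$ be the EPI deficits of the sum and the difference of two i.i.d. vectors. The sum–difference inequality of [14] gives $\delta_-\le2\delta_++\frac d2\log2$, which does not show that $\delta_+=o(d)$ implies $\delta_-=o(d)$.

The main contribution of this work is a complete answer for linear forms in i.i.d. vectors. One deficit controls another, linearly and with no additive term, exactly when their coefficient fields are nested. The distinction between rational and irrational coefficients is familiar from sums of dilates [16], [17] and from interference alignment [18]. What is new here is that it persists after the Gaussian value has been subtracted.

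The proof rests on two inequalities. The first bounds the joint deficit of several forms by their individual deficits. It combines transport to the Gaussian, used for the EPI by Rioul [20], with the orthogonal decomposition of a function of independent variables, used by Madiman and Barron [21]. The second removes the Gaussian assumption from the noises in the three-term lemma of [4]. Courtade [19, Theorem 4] proved it for a Gaussian middle summand. Our proof uses Eldan's stochastic localization [22].

A second contribution is a pair of sharp bounds for test channels of the additive form used in [2] and [4], with non-Gaussian source and noises.

We use the following notation. Random vectors take values in $\mathbb R^d$, and are called *admissible* if they have finite second moment and finite differential entropy. The entropy power is $N(X)=e^{2h(X)/d}/(2\pi e)$, and $N(X|Q)$ is defined in the same way from $h(X|Q)$. We write $\operatorname{mmse}(X|Q)=\mathbb E|X-\mathbb E[X|Q]|^2$ and $H_b(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$. For a square matrix, $|\cdot|$ is the determinant, and $\preceq$ is the semidefinite order. Logarithms are natural.

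## II. Problem Formulation and Main Results

We first define the deficits to be compared. We then state the comparison theorem and the sharp bounds.

### A. Problem Formulation

Let $X$ be admissible, and let $X_1,\dots,X_n$ be independent copies of $X$. For a real $k\times n$ matrix $A=(a_{ji})$ of rank $k$, put $AX^n=(\sum_ia_{ji}X_i)_{j\le k}\in\mathbb R^{kd}$. The *deficit* of $A$ is

$$\delta_A(X)=h(AX^n)-k\,h(X)-\frac d2\log|AA^t|. \tag{1}$$

The Zamir–Feder inequality [8] states that $\delta_A\ge0$; its vector form also follows from Lemma III.2 below. For $A=(1,1)$ it is Shannon's EPI for two copies.

The deficit vanishes for Gaussian $X$, is invariant under scaling of $X$, and adds over independent components of $X$. It depends only on the row space $V$ of $A$, and it is unchanged by permuting columns or adding zero columns. We also write it as $\delta(V)$, with $\delta(\{0\})=0$, and as $\delta(a_1,\dots,a_n)$ for a single row.

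Let $\mathbb F(A)$ be the subfield of $\mathbb R$ generated by the entries of the reduced row echelon form of $A$. This is the smallest field over which the row space has a basis. For example, $\mathbb F(1,t)=\mathbb Q(t)$. If the row space is a coordinate subspace, then $\delta_A\equiv0$, and we call $A$ *trivial*.

### B. Comparison of Deficits

**Theorem II.1.** *Let $A$ and $B$ be real matrices of full row rank, of any sizes, with $A$ nontrivial. The following are equivalent.*

1. $\mathbb F(B)\subseteq\mathbb F(A)$.
2. *There is a constant $C=C(A,B)$ such that $\delta_B(X)\le C\,\delta_A(X)$ for every $d$ and every admissible $X$ in $\mathbb R^d$.*
3. *Every sequence of admissible vectors $X^{(j)}$ in $\mathbb R^{d_j}$ with $\delta_A(X^{(j)})/d_j\to0$ also has $\delta_B(X^{(j)})/d_j\to0$.*

*Proof.* Clearly 2) implies 3). See Section III for 1) $\Rightarrow$ 2), and Section IV for 3) $\Rightarrow$ 1). ∎

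Thus all nontrivial rational matrices have the same deficit up to constant factors. The deficit of $(1,\sqrt2)$ controls that of $(1,1)$, but not conversely. Neither of $(1,\sqrt2)$ and $(1,\pi)$ controls the other.

Since 2) is linear, it may be averaged over a conditioning variable given which the copies are i.i.d. and admissible.

### C. Sharp Bounds for Additive Test Channels

Let $X,W_1,\dots,W_L$ be independent and admissible, and put $U_l=X+W_l$. The sum rate $\sum_lh(U_l)-h(U_1,\dots,U_L|X)$ of this test channel exceeds $I(X;U_1,\dots,U_L)$ by the *redundancy* $\sum_lh(U_l)-h(U_1,\dots,U_L)$.

**Theorem II.2.** *If $W_1,\dots,W_L$ are identically distributed and $\rho=N(X)/N(U_1)$, then*

$$\sum_{l=1}^Lh(U_l)-h(U_1,\dots,U_L)\ \ge\ -\frac d2\log\Big[(1-\rho)^{L-1}\big(1+(L-1)\rho\big)\Big]. \tag{2}$$

*White Gaussian vectors attain equality for every $\rho\in(0,1)$.*

**Theorem II.3.** *Suppose that $W_1$ and $W_2$ are identically distributed, or that $d=1$. Then*

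$$N(X)N(W_1-W_2)+N(W_1)N(W_2)+N(X)^2\ \le\ N(X+W_1)N(X+W_2). \tag{3}$$

*White Gaussian vectors attain equality.*

Ruzsa's triangle inequality for differential entropy [14], [15] is (3) with the second and third terms omitted.

**Corollary II.4.** *Let $\delta_\pm=\delta(1,\pm1)$. For every $d$ and every admissible $X$,*

$$\tfrac14\delta_+\le\delta_-\le4\delta_+,\qquad \delta_+\le I(X_1+X_2;X_1-X_2)\le5\delta_+ .$$

*Proof of Theorems II.2, II.3 and Corollary II.4.* See Section V. ∎

## III. Proof of Theorem II.1: Sufficiency

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that does not depend on $d$ or $X$. Three lemmas are needed. The first allows sums to be lengthened.

**Lemma III.1.** *Let $X,Y,W$ be independent and admissible. Let $0<\lambda<1$ and $\kappa=1-\lambda$. Then*

$$h(X+W)+h(Y+W)-\lambda\big[h(X)+h(Y)\big]-\kappa\big[h(W)+h(X+Y+W)\big]\ge\frac d2H_b(\lambda). \tag{4}$$

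*Proof.* See Appendix C. ∎

For Gaussian $W$ and $Y$, with $\kappa=\mu_2/\mu_1$, this is the unconditional form of the inequality in [4, Lemma III.1].

Let $a,b,c$ be nonzero rows, and let $(a,b,c)$ be their concatenation. Apply (4) to the three corresponding forms in disjoint sets of copies, with $c$ in the role of $W$. Choose

$$\lambda=\frac{|a|^2|b|^2}{(|a|^2+|c|^2)(|b|^2+|c|^2)}.$$

The terms $h(X)$ and the Gaussian constants in (1) cancel. Since deficits are nonnegative, we obtain

$$\kappa\,\delta(a,b,c)\le\delta(a,c)+\delta(b,c). \tag{5}$$

The second lemma allows variables to be eliminated. For a subspace $V\subseteq\mathbb R^n$ and a coordinate $i$, let $V_0=\{v\in V:v_i=0\}$. Let $V_1$ be the image of $V$ when coordinate $i$ is deleted. We regard both as subspaces of $\mathbb R^{n-1}$.

**Lemma III.2.** *We have $\delta(V)\ge0$, $\delta(V_0)\lesssim\delta(V)$ and $\delta(V_1)\lesssim\delta(V)$.*

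*Proof.* Take $i=n$. If every vector of $V$ has $v_n=0$, the three deficits coincide. Otherwise $V$ is spanned by $V_0$ and a vector $(m,1)$ with $m\perp V_0$. Put $\mu=|m|^2$, and let the rows of $A_0$ be an orthonormal basis of $V_0$. With $Q=A_0X^{n-1}$,

$$\delta(V)=\delta(V_0)+h(mX^{n-1}+X_n\,|\,Q)-h(X)-\frac d2\log(1+\mu).$$

If $\mu=0$, the three deficits again coincide. If $\mu>0$, then $V_1=V_0\oplus\mathbb Rm$, so

$$h(mX^{n-1}|Q)=h(X)+\frac d2\log\mu+\delta(V_1)-\delta(V_0).$$

The conditional EPI (Lemma A.1) with weight $\mu/(1+\mu)$ now gives

$$\delta(V)\ge\frac{\delta(V_0)+\mu\,\delta(V_1)}{1+\mu}. \tag{6}$$

Nonnegativity follows by induction on $n$. The other two claims then follow from (6). ∎

The third lemma allows forms that share variables to be combined.

**Lemma III.3.** *Let $A$ have linearly independent unit rows $a_1,\dots,a_k$. Let $\Gamma=AA^t$, and let $\alpha$ be the smallest modulus of a nonzero entry of $A$. Then*

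$$\delta_A\le\Big(1+\frac3{\alpha^2}\sum_{j,l}\big|(\Gamma^{-1})_{jl}\big|\Big)\sum_{j=1}^k\delta(a_j). \tag{7}$$

*Proof.* See Appendix B. ∎

Together the lemmas generate the field operations.

**Proposition III.4.** *Let $s_1,\dots,s_r$ be nonzero reals, with $r\ge1$, and put $\delta_*=\sum_j\delta(1,s_j)$. If $\mathbb F(B)\subseteq\mathbb Q(s_1,\dots,s_r)$, then $\delta_B\lesssim\delta_*$.*

*Proof.* Let $F=\{t\in\mathbb R:\delta(1,t)\lesssim\delta_*\}$. This set contains $0$ and every $s_j$. We show that it is a field.

*Division.* Let $s,t\in F$ be nonzero. By (5), $\delta(s,t,1)\lesssim\delta_*$. Deleting the last coordinate and using Lemma III.2 gives $\delta(1,t/s)=\delta(s,t)\lesssim\delta_*$. Hence $F\setminus\{0\}$ is a multiplicative group.

*Rows.* Every nonzero row with entries in $F$ has deficit $\lesssim\delta_*$. Zero entries may be dropped. A row of length one has deficit zero, and length two is covered by division. For length $n\ge3$, apply (5) with $a$ and $b$ single entries and $c$ the remaining entries, and use induction on $n$.

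*Negation.* By Lemma III.3, the span of $(1,0,1)$ and $(0,1,1)$ has deficit $\lesssim\delta_*$. Its vectors with last coordinate zero form the line through $(1,-1,0)$. By Lemma III.2, $-1\in F$.

*Addition.* Let $s,t\in F$. The rows

$$(s,0,1,0),\qquad(t,0,0,1),\qquad(0,1,-1,-1)$$

are linearly independent and have entries in $F$. By Lemma III.3, their span has deficit $\lesssim\delta_*$. Its vectors with the last two coordinates zero form the line through $(s+t,1,0,0)$. Two applications of Lemma III.2 give $s+t\in F$.

Thus $F\supseteq\mathbb Q(s_1,\dots,s_r)$. The rows of the reduced echelon form of $B$ have entries in $F$, so each has deficit $\lesssim\delta_*$. Lemma III.3 completes the proof. ∎

Now let $s$ be a nonzero entry of the reduced echelon form of $A$ in a non-pivot column. Passing to $V_0$ in the pivot coordinates of the other rows isolates the row that contains $s$. Deleting the other non-pivot coordinates then leaves $(1,s)$. By Lemma III.2,

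$$\delta(1,s)\lesssim\delta_A. \tag{8}$$

Since $A$ is nontrivial, there is at least one such entry, and these entries $s_1,\dots,s_r$ generate $\mathbb F(A)$. Proposition III.4 and (8) prove that 1) implies 2).

## IV. Proof of Theorem II.1: Necessity

Suppose that $\mathbb F(B)\not\subseteq\mathbb F(A)$. Then the reduced echelon form of $B$ has an entry $t\notin\mathbb F(A)$. Let $s_1,\dots,s_r$ be as above. By (8) applied to $B$, and by Proposition III.4 applied to $A$,

$$\delta(1,t)\lesssim\delta_B,\qquad\delta_A\lesssim\sum_j\delta(1,s_j). \tag{9}$$

We separate the two sides with a scalar example.

Let $\Lambda_m\subset\mathbb F(A)$ be the additive group generated by the monomials $s_1^{e_1}\cdots s_r^{e_r}$ with $0\le e_j\le m$. It is free abelian, of rank $r_m$ with $1\le r_m\le(m+1)^r$. Both $\Lambda_m$ and $s_j\Lambda_m$ lie in $\Lambda_{m+1}$. Since $r_m$ is nondecreasing and grows at most polynomially,

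$$\liminf_{m\to\infty}\frac{r_{m+1}}{r_m}=1. \tag{10}$$

Fix a basis of $\Lambda_m$. Let $U,U'$ be independent and uniform on the elements with coordinates in $\{1,\dots,M\}$, so that $H(U)=r_m\log M$. The coordinates of $U+s_jU'$ in a fixed basis of $\Lambda_{m+1}$ are $O(M)$. Hence, as $M\to\infty$ with $m$ fixed,

$$H(U+s_jU')-H(U)\le(r_{m+1}-r_m)\log M+O(1).$$

On the other hand, $U+tU'$ determines $(U,U')$, because $t\notin\mathbb F(A)$. Hence

$$H(U+tU')-H(U)=r_m\log M.$$

Put $X=U+\sigma Z$, with $Z$ an independent standard Gaussian. As $\sigma\to0$ the mixture components separate, so $\delta(1,s)\to H(U+sU')-H(U)$ for each $s$. Choose $m$ by (10), then $M$ large, then $\sigma$ small. By (9), this gives admissible scalar variables $Y_j$ with

$$\delta_B(Y_j)\to\infty,\qquad\delta_A(Y_j)/\delta_B(Y_j)\to0.$$

Let $d_j=\lceil\delta_B(Y_j)\rceil$, and form $X^{(j)}$ by appending $d_j-1$ independent Gaussian coordinates to $Y_j$. The deficits do not change. Thus $\delta_A(X^{(j)})/d_j\to0$ and $\delta_B(X^{(j)})/d_j\to1$, and 3) fails. ∎

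## V. Proofs of the Sharp Bounds

We use the notation of Appendix B. By Lemma A.3, we may assume that $X$ and the $W_l$ are regular. The statements about equality follow by substitution.

### A. Proof of Theorem II.2

Let $T$ be the Knothe map of the common law of the $U_l$, and let $m(X)=\mathbb E[T(U_l)|X]$. Lemma B.1 gives $v:=\|m(X)\|^2\ge\rho$, and $v\le1$ by Jensen's inequality.

The vectors $T(U_l)$ are standard Gaussian and conditionally independent given $X$. Their Gram matrix therefore has diagonal entries $1$ and off-diagonal entries $v$. The Gaussian maximum-entropy bound gives

$$h\big(T(U_1),\dots,T(U_L)\big)\le\frac d2\log\Big[(2\pi e)^L(1-v)^{L-1}\big(1+(L-1)v\big)\Big].$$

The right side is nonincreasing in $v\in[0,1]$. Applying the bijection $T$ to each $U_l$ does not change the redundancy. This proves (2). ∎

### B. Proof of Theorem II.3

We first show that

$$I(U_1;U_2)\ge-\frac d2\log\Big(1-\frac{N(X)^2}{N(U_1)N(U_2)}\Big). \tag{11}$$

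For identically distributed noises, this is (2) with $L=2$.

For $d=1$, let $T_l$ be the Knothe map of $U_l$, and put $m_l(X)=\mathbb E[T_l(U_l)|X]$. The standard Gaussians $T_1(U_1)$ and $T_2(U_2)$ have correlation

$$v=\operatorname{Cov}\big(m_1(X),m_2(X)\big)=\iint m_1'(s)\,m_2'(t)\,K(s,t)\,ds\,dt.$$

Here we used Hoeffding's covariance identity, whose kernel

$$K(s,t)=\Pr(X\le\min(s,t))-\Pr(X\le s)\Pr(X\le t)$$

is symmetric and nonnegative. Let $g$ be a primitive of $\sqrt{m_1'm_2'}$. Symmetrizing the integrand and using the arithmetic–geometric mean inequality gives $v\ge\operatorname{Var}g(X)$.

By Lemma B.1(iii), the map $g$ has gain $(N(U_1)N(U_2))^{-1/4}$. By Lemma B.1(i), applied to $g-\mathbb Eg(X)$,

$$v\ge\frac{N(X)}{\sqrt{N(U_1)N(U_2)}}.$$

The maximum-entropy bound $I(U_1;U_2)\ge-\frac12\log(1-v^2)$ now gives (11).

In either case, put $D=W_1-W_2$. Then $h(U_1,U_2)=h(D)+h(X+W_1|D)$, so (11) reads

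$$N(D)\,N(X+W_1|D)\le N(U_1)N(U_2)-N(X)^2.$$

By the conditional EPI,

$$N(X+W_1|D)\ge N(X)+N(W_1|D)=N(X)+\frac{N(W_1)N(W_2)}{N(D)}.$$

Combining the last two displays gives (3). ∎

### C. Proof of Corollary II.4

Put $\sigma_\pm=e^{2\delta_\pm/d}$. Applying (3) to three copies of $X$ gives $\sigma_-\le2\sigma_+^2-1\le\sigma_+^4$. Hence $\delta_-\le4\delta_+$.

In the other direction, (5) gives $\frac34\delta(1,1,-1)\le2\delta_-$, and (6) gives $\delta(1,1,-1)\ge\frac23\delta_+$. Hence $\delta_+\le4\delta_-$.

Finally, $I(X_1+X_2;X_1-X_2)=\delta_++\delta_-$. ∎

## VI. Conclusion

For admissible i.i.d. vectors, we have classified the deficits of the nontrivial Zamir–Feder inequalities up to dimension-free constants. The field of definition is a complete invariant, and one deficit controls another exactly when the fields are nested. The same method gives sharp bounds for additive test channels.

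Several questions remain open. We have not optimized the constants in Theorem II.1 or Corollary II.4. We have not proved (3) for unequal noise laws when $d>1$. Our results concern the inequalities on which converses such as [4] rest, and they do not determine a new multiple description rate region.

## Appendix A: Useful Entropy Lemmas

**Lemma A.1 (Conditional EPI [25]).** *Let $U,V$ have finite second moments, be conditionally independent given $Q$, and have finite conditional entropies. For $0<\theta<1$,*

$$h(U+V|Q)\ge\theta h(U|Q)+(1-\theta)h(V|Q)+\frac d2H_b(\theta).$$

*Optimizing over $\theta$ gives $N(U+V|Q)\ge N(U|Q)+N(V|Q)$.*

**Lemma A.2 ([23]).** *Let $\mathbb E|X|^2<\infty$ and $\xi=\sqrt\tau X+Z$, where $Z$ is a standard Gaussian independent of $(X,Q)$. Then $I(X;\xi|Q)\le\frac\tau2\operatorname{mmse}(X|Q)$, and the two sides differ by $o(\tau)$ as $\tau\to0$.*

Call a vector *regular* if it is the sum of a finitely supported vector and an independent $\mathcal N(0,\sigma^2I)$ vector, with $\sigma>0$.

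**Lemma A.3.** *Independent admissible vectors can be approximated by independent regular ones so that the entropies of any finite collection of full-row-rank linear images converge. Equal laws can be kept equal.*

*Proof.* First add independent noises $\sigma Z_i$. This does not decrease any of the entropies. As $\sigma\to0$, their upper limits are at most the original values, by lower semicontinuity of relative entropy and convergence of second moments.

Next fix $\sigma$, and approximate the original vectors in $L^2$ by finitely supported ones. After convolution with a fixed nondegenerate Gaussian, entropy is continuous under $L^2$ convergence [24]. ∎

## Appendix B: Proof of Lemma III.3

For random vectors write $\langle U,V\rangle=\mathbb E[U^tV]/d$ and $\|U\|^2=\langle U,U\rangle$.

Let $S$ be regular. Its *Knothe map* $T$ is the smooth bijection of $\mathbb R^d$ whose $i$th component is the standard Gaussian quantile of $\Pr(S_i\le s_i\,|\,s_1,\dots,s_{i-1})$. The vector $T(S)$ is standard Gaussian. The Jacobian is triangular, each $\log\partial_iT_i(S)$ is integrable, and

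$$\sum_i\mathbb E\log\partial_iT_i(S)=-\frac d2\log N(S). \tag{12}$$

Let $X$ be regular. We say that a map $m:\mathbb R^d\to\mathbb R^d$ has *gain* $\eta>0$ for $X$ if:

- $m_i$ depends only on $x_1,\dots,x_i$;
- for almost every $(x_1,\dots,x_{i-1})$, it is nondecreasing and locally absolutely continuous in $x_i$;
- each $\log\partial_im_i(X)$ has integrable negative part, and $\sum_i\mathbb E\log\partial_im_i(X)\ge d\log\eta$.

**Lemma B.1.**

*(i) If $m$ has gain $\eta$, then $\|m(X)\|^2\ge\eta^2N(X)$.*

*(ii) The sum of two maps of gain $\eta$ has gain $2\eta$.*

*(iii) Let $S=aX+R$ be regular, where $a\ne0$ and $R$ is independent of $X$. Let $T$ be its Knothe map. Then $m(x)=a^{-1}\mathbb E\,T(ax+R)$ has gain $N(S)^{-1/2}$.*

*Proof.* (i) Let $\gamma_v$ be the $\mathcal N(0,vI)$ density. Integrating successively in $x_d,\dots,x_1$ gives

$$\int\gamma_v(m(x))\prod_i\partial_im_i(x)\,dx\le1.$$

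By Jensen's inequality,

$$h(X)+d\log\eta\le\frac d2\log(2\pi v)+\frac d{2v}\|m(X)\|^2.$$

Now optimize over $v$.

(ii) Use $\log(p+q)\ge\log2+\frac12(\log p+\log q)$.

(iii) The expectation is finite for almost every $x$, since $T(S)$ is integrable and $X$ has a positive density. For either sign of $a$, Tonelli's theorem shows that $m_i$ is locally absolutely continuous in $x_i$, with $\partial_im_i(x)=\mathbb E\,(\partial_iT_i)(ax+R)$. Jensen's inequality and (12) give the gain. ∎

We now prove (7). By Lemma A.3 and scaling, assume that $X$ is regular and $N(X)=1$. Put

$$S_j=\sum_ia_{ji}X_i,\qquad\delta_j=\delta(a_j),\qquad\eta=e^{-\max_j\delta_j/d},\qquad\varepsilon=1-\eta^2.$$

Then $N(S_j)=e^{2\delta_j/d}$ and $\frac d2\varepsilon\le\sum_j\delta_j$.

Let $T_j$ be the Knothe map of $S_j$, and put $G_j=T_j(S_j)$. For $a_{ji}\ne0$, put $M_{ji}=\mathbb E[G_j|X_i]/a_{ji}$. Then

$$G_j=\sum_ia_{ji}M_{ji}+R_j,$$

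where the $M_{ji}$ are centered, and $R_j$ is orthogonal to every square-integrable function of a single $X_i$.

By Lemma B.1(iii), each $M_{ji}$ is the image of $X_i$ under a map of gain $\eta$. Parts (i) and (ii) give

$$\|M_{ji}\|\ge\eta,\qquad\|M_{ji}+M_{li}\|\ge2\eta. \tag{13}$$

Since $\|G_j\|=1$, orthogonality gives

$$\sum_ia_{ji}^2\big(\|M_{ji}\|^2-\eta^2\big)+\|R_j\|^2=\varepsilon.$$

All the terms are nonnegative. Hence $\|R_j\|^2\le\varepsilon$ and $\|M_{ji}\|^2\le\eta^2+\varepsilon/\alpha^2$. Polarization with (13) gives a lower bound on the inner products, and Cauchy–Schwarz gives an upper bound:

$$\eta^2-\varepsilon/\alpha^2\le\langle M_{ji},M_{li}\rangle\le\eta^2+\varepsilon/\alpha^2.$$

Thus $|\langle M_{ji},M_{li}\rangle-1|\le2\varepsilon/\alpha^2$. Put

$$C_{jl}=\langle G_j,G_l\rangle=\sum_ia_{ji}a_{li}\langle M_{ji},M_{li}\rangle+\langle R_j,R_l\rangle.$$

Since $\sum_i|a_{ji}a_{li}|\le1$, we obtain

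$$|C_{jl}-\Gamma_{jl}|\le3\varepsilon/\alpha^2. \tag{14}$$

By (12), $h(S_1,\dots,S_k)=h(G_1,\dots,G_k)+\sum_j\delta_j$. Comparison with the Gaussian density of covariance $\Gamma\otimes I$ gives

$$h(G_1,\dots,G_k)\le\frac d2\Big[k\log(2\pi e)+\log|\Gamma|+\operatorname{tr}\big(\Gamma^{-1}(C-\Gamma)\big)\Big].$$

Since $h(X)=\frac d2\log(2\pi e)$, it follows that

$$\delta_A\le\sum_j\delta_j+\frac d2\operatorname{tr}\big(\Gamma^{-1}(C-\Gamma)\big).$$

Inserting (14) proves (7). ∎

## Appendix C: Proof of Lemma III.1

We minimize the left side of (4) over the law of $W$, and show that the minimum does not increase on average when $X$ is observed through a Gaussian channel. Once $X$ is almost known, the EPI gives the required bound.

By Lemma A.3, assume that $X$ and $Y$ are regular, with Gaussian components of variance $\sigma^2$. Let $E$ be a finite subset of the grid $\Delta\mathbb Z^d$. For an independent $W$ with law $\pi$ on $E$, put $P=X+W$, $Q=Y+W$, $S=X+Y+W$, and

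$$\Phi(X,\pi)=h(P)+h(Q)-\lambda\big[h(X)+h(Y)\big]-\kappa\big[H(\pi)+d\log\Delta+h(S)\big].$$

This is continuous in $\pi$, so it has a minimum $\Psi(X)$.

**Lemma C.1.** *If $\pi$ minimizes $\Phi(X,\cdot)$, then $\operatorname{mmse}(X|P)\le\kappa\operatorname{mmse}(X|S)$.*

*Proof.* The claim is clear if $W$ is constant. Otherwise let $\mathcal H$ be the finite-dimensional space of centered functions in $L^2(\pi)$, with its usual inner product. On $\mathcal H$ define

$$\mathsf a\varphi=\mathbb E\big[\mathbb E[\varphi(W)|P]\,\big|\,W\big],$$

and define $\mathsf b$ and $\mathsf e$ in the same way from $Q$ and $S$. These operators are symmetric and lie between $0$ and $I$.

If $\mathsf a\varphi=0$, then the convolution of the signed measure $\varphi\pi$ with the law of $X$ vanishes. The Fourier transform of $\varphi\pi$ is then an analytic function that vanishes near the origin, so $\varphi=0$. Hence $\mathsf a$ is invertible, and so is $\mathsf b$. Put

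$$\mathsf p=\mathsf a^{-1},\qquad\mathsf q=\mathsf b^{-1},\qquad\mathsf s=\mathsf p+\mathsf q-I,\qquad\mathsf r=(\mathsf p+\mathsf q)^{-1}.$$

*Step 1 (second-order condition).* The second derivative of $\Phi$ along $\pi(1+\epsilon\varphi)$ at $\epsilon=0$ is $\langle\varphi,(\kappa I+\kappa\mathsf e-\mathsf a-\mathsf b)\varphi\rangle$. By minimality, $\mathsf a+\mathsf b\preceq\kappa(I+\mathsf e)$.

Given $\varphi\in\mathcal H$, let $g=\mathsf s^{-1}\varphi$ and

$$F=\mathbb E[(\mathsf pg)(W)|P]+\mathbb E[(\mathsf qg)(W)|Q]-g(W).$$

Both $W\to P\to S$ and $W\to Q\to S$ are Markov chains, so $\mathbb E[F|S]=\mathbb E[\varphi(W)|S]$. Given $W$, the first two terms of $F$ are independent, and each has mean $g(W)$. Hence $\mathbb EF^2=\langle g,\mathsf sg\rangle=\langle\varphi,\mathsf s^{-1}\varphi\rangle$. It follows that $\mathsf e\preceq\mathsf s^{-1}$, and so

$$\mathsf p^{-1}+\mathsf q^{-1}\preceq\kappa(I+\mathsf s^{-1}).$$

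The inverses of $\mathsf p^{-1}+\mathsf q^{-1}$ and $I+\mathsf s^{-1}$ are the positive definite operators $\mathsf{prq}$ and $\mathsf{sr}=I-\mathsf r$. Therefore

$$\mathsf{sr}\preceq\kappa\,\mathsf{prq}. \tag{15}$$

*Step 2 (spectral bound).* Put $\mathsf u=I-\mathsf a$ and $\mathsf v=I-\mathsf b$. Both are positive semidefinite, so $I-\mathsf{uv}=\mathsf p^{-1}\mathsf s\mathsf q^{-1}$ has real eigenvalues. Suppose that one of them, $\nu$, exceeds $\kappa$. Let $z$ be a real eigenvector and $y=\mathsf q^{-1}z$, so that

$$\mathsf qy=z,\qquad\mathsf sy=\nu\,\mathsf pz.$$

By (15), $\mathsf g=\mathsf{sr}-\nu\,\mathsf{prq}$ is negative definite. The two relations give

$$\langle y,\mathsf gy\rangle=\nu\langle y,(\mathsf{rp}-\mathsf{pr})z\rangle,$$

$$\langle z,\mathsf gz\rangle=\langle y,(\mathsf{qsr}-\mathsf{srq})z\rangle=-\langle y,(\mathsf{rp}-\mathsf{pr})z\rangle.$$

The last equality uses $\mathsf{sr}=I-\mathsf r$ and $\mathsf q=\mathsf r^{-1}-\mathsf p$. Thus $\langle y,\mathsf gy\rangle+\nu\langle z,\mathsf gz\rangle=0$, a contradiction.

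Every eigenvalue of $\mathsf{uv}$, and hence of $\mathsf u^{1/2}\mathsf v\mathsf u^{1/2}$, is therefore at least $\lambda$. This gives

$$\mathsf{uvu}\succeq\lambda\,\mathsf u. \tag{16}$$

*Step 3 (estimation).* Fix a coordinate $i$, and let $\varphi(W)=W_i-\mathbb EW_i$ and $\psi=\mathsf u\varphi$. Put

$$R=\varphi(W)-\mathbb E[\varphi(W)|P]=\mathbb E[X_i|P]-X_i,\qquad R'=\psi(W)-\mathbb E[\psi(W)|Q].$$

Both are orthogonal to all square-integrable functions of $S$. Given $W$, they are independent, with means $\psi(W)$ and $(\mathsf v\psi)(W)$. Hence

$$\mathbb ER^2=\langle\varphi,\mathsf u\varphi\rangle,\qquad\mathbb E[RR']=\mathbb ER'^2=\langle\varphi,\mathsf{uvu}\varphi\rangle.$$

By (16), $\mathbb E(R-R')^2\le\kappa\,\mathbb ER^2$.

Since $R'$ is centered and independent of $X$, we also have $\mathbb E[X_i(R-R')]=-\mathbb ER^2$. Subtract $\mathbb E[X_i|S]$ from $X_i$ and apply Cauchy–Schwarz:

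$$(\mathbb ER^2)^2\le\operatorname{mmse}(X_i|S)\cdot\kappa\,\mathbb ER^2.$$

As $\mathbb ER^2=\operatorname{mmse}(X_i|P)$, summing over $i$ proves the lemma. ∎

We now localize $X$. Let $\theta_t=tX+\beta_t$, where $\beta$ is an independent standard Brownian motion. The conditional law of $X$ given the path up to time $t$ depends only on $\theta_t$. It is regular, with Gaussian variance $\sigma_t^2=\sigma^2/(1+t\sigma^2)$. Let $f(t)$ be the expectation of $\Psi$ evaluated at this conditional law.

**The function $f$ is nonincreasing.** Condition on $\theta_t$, and let $\pi$ be a minimizer for the conditional law. Observing up to time $t+\tau$ amounts to observing $\xi=\sqrt\tau X+Z$. If $\pi$ is kept fixed, the expected change in $\Phi$ is

$$-I(\xi;P)+\lambda I(\xi;X)+\kappa I(\xi;S)=I(X;\xi|P)-\kappa I(X;\xi|S).$$

The expected change in $\Psi$ is no larger. By Lemmas A.2 and C.1, the displayed quantity is at most $o(\tau)$. It is also at most $\tau/2$ times the trace of the conditional covariance of $X$.

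Averaging over $\theta_t$ gives $f(t+\tau)-f(t)\le c\tau$, where $c=\frac12\mathbb E|X|^2$. By the reverse Fatou lemma, it also gives

$$\limsup_{\tau\downarrow0}\frac{f(t+\tau)-f(t)}{\tau}\le0.$$

The function $f$ is finite by (17) below. Thus $f(t)-ct$ is nonincreasing, with derivative at most $-c$ almost everywhere. Hence $f$ is nonincreasing.

**A lower bound on $f(t)$.** Let $D$ be independent and uniform on the centered cube of side $\Delta$. For every $\pi$ we have $h(W+D)=H(\pi)+d\log\Delta$. By data processing and the EPI,

$$h(P)\ge h(X+W+D)-I(D;X+D)\ge\lambda h(X)+\kappa h(W+D)+\frac d2H_b(\lambda)-I(D;X+D).$$

Since $h(Q)\ge h(Y)$, we also have

$$h(Q)-\lambda h(Y)-\kappa h(S)\ge-\kappa I(X;S)\ge-I(X;X+Y).$$

Therefore $\Psi(X)\ge\frac d2H_b(\lambda)-I(D;X+D)-I(X;X+Y)$.

Apply this to the conditional law of $X$ given $\theta_t$. Bound each mutual information by keeping only the Gaussian component of its noise and using Lemma A.2. Since $\mathbb E|D|^2=d\Delta^2/12$ and $\operatorname{mmse}(X|\theta_t)\le d/t$, we get

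$$f(t)\ge\frac d2H_b(\lambda)-\frac{d\Delta^2}{24\sigma_t^2}-\frac d{2\sigma^2t}. \tag{17}$$

As $\Phi(X,\pi)\ge f(0)\ge f(t)$, the right side of (17) bounds $\Phi(X,\pi)$ from below for every finitely supported $\pi$ on $\Delta\mathbb Z^d$.

**Passage to the limit.** Let $W$ be admissible. Round it to the grid, and replace the rounded value by $0$ outside a sufficiently large ball. This gives a finitely supported $W_\Delta$ with $H(W_\Delta)+d\log\Delta\ge h(W)-\Delta$, and $W_\Delta\to W$ in $L^2$ as $\Delta\to0$.

The entropies of $P$, $Q$ and $S$ converge, because $X$ and $Y$ have Gaussian components [24]. Letting $\Delta\to0$ and then $t\to\infty$ proves (4). ∎
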